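\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{state}{Statement}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\range}{range}

\title{A short proof, by rounding, of the model-adapted\\ sampling theorem for generative compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Berk, Brugiapaglia, Plan, Scott, Sheng and Y\i lmaz on generative compressed sensing with subsampled unitary matrices. It states that $O(kd\|\bs\alpha\|_2^2\log(n/k))$ measurements, drawn according to the local coherences $\bs\alpha$, allow stable recovery in the range of a ReLU network $G:\R^k\to\R^n$ of depth $d$. Our proof rounds the Fourier coefficients toward zero, which cannot increase the sampled norm. It then needs only (1) a count of the integer cubes met by a ball in a subspace, which also handles the ReLU layers, and (2) Markov's inequality for a scalar sum. No matrix concentration, chaining or upper isometry bound is used. The constants are explicit, and the coherences may be measured on the difference set of the range itself rather than on its piecewise linear expansion.
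\end{abstract}

\section{Introduction}

The goal of compressed sensing is to estimate a signal $\bs x_0\in\R^n$ from $m\ll n$ noisy linear measurements, given that $\bs x_0$ is close to a known set of low complexity. In the generative version of the problem, due to Bora, Jalal, Price and Dimakis~\cite{bora}, that set is the range of a neural network. We work with the networks of~\cite{coherence,source}, and write $\sigma(t):=\max\{t,0\}$ for the ReLU, which acts on vectors entry by entry.

\begin{definition}[$(k,d,n)$-Generative Network]
Take widths $k_0=k\ge 2$ and $k_d=n$, with $k\le k_i\le n$ for all $i\in[d]$, and matrices $W^{(i)}\in\R^{k_i\times k_{i-1}}$. The map $G(\bs z):=W^{(d)}\sigma(\cdots W^{(2)}\sigma(W^{(1)}\bs z))$ is called a \emph{$(k,d,n)$-generative network}.
\end{definition}

The measurements are random rows of a unitary matrix $F\in\CC^{n\times n}$, such as the discrete Fourier transform.

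\begin{definition}[Sampling Matrix]
Given a probability vector $\bs p\in\R^n$, draw $j_1,\dots,j_m\in[n]$ independently with law $\bs p$. The \emph{sampling matrix} $S\in\R^{m\times n}$ is given by $(S\bs y)_i=y_{j_i}$. Its \emph{preconditioners} are the diagonal matrix $D$ with $D_{j,j}=1/\sqrt{p_j}$ (set to $0$ if $p_j=0$) and $\tilde D:=SDS^+$.
\end{definition}

A row is useful if it can tell two outputs of $G$ apart. The probabilities are therefore tuned to the cone $\cT:=\range(G)-\range(G)$, by means of the next quantity.

\begin{definition}[Local Coherence]
The \emph{local coherences} of $F$ on a nonzero cone $\mathcal C\subseteq\R^n$ form the vector $\bs\alpha(\mathcal C)$ with entries
\[
\alpha_j(\mathcal C):=\sup\{|(F\bs u)_j| : \bs u\in\mathcal C,\ \|\bs u\|_2=1\}.
\]
\end{definition}

Berk et al.~\cite{source} use $\bs\alpha=\bs\alpha(\Delta(\cT))$. Here $\Delta(\cT)\supseteq\cT$ is the \emph{piecewise linear expansion}, obtained by writing $\cT$ as a finite union of convex cones and replacing each cone by its span. They prove that with $p_j$ proportional to $\alpha_j^2$, on the order of $kd\|\bs\alpha\|_2^2\log(n/k)$ measurements suffice for recovery.

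We derive their theorem from the observation that
\begin{equation}\label{eq:monotone}
\|SD\bs y\|_2^2=\sum_{i=1}^m \frac{|y_{j_i}|^2}{p_{j_i}}\quad\text{is nondecreasing in each }|y_j|.
\end{equation}
Recovery requires only a lower bound on this quantity for $\bs y\in F\cT$. Scale $\bs y$ to have norm $10\sqrt{2n}$, and round its real and imaginary parts toward zero. At least nine tenths of the Euclidean norm survives, the coherence bounds still hold, and the sum in~\eqref{eq:monotone} does not increase, whatever $S$ is. So it is enough to take a union bound over the rounded vectors, that is, over the integer cubes that we meet. The ReLU is linear on each integer cube, so one count of cubes serves for the hidden layers and for the rounding alike. The complete argument is in Sections~\ref{sec:proof} and~\ref{sec:lemmas}, and it quotes no outside result.

\paragraph{Prior Work}
The proof in~\cite{source} imports from~\cite{coherence} a bound on the number of linear pieces of $G$ and the properties of $\Delta$. It then establishes a two-sided restricted isometry on each subspace of $\Delta(\cT)$ by the matrix Bernstein inequality. The sequel~\cite{denoising} rests on the same inequality, and~\cite{infinite} extends the theorem to Hilbert spaces, still through $\Delta(\cT)$. The general frameworks of Adcock, Cardenas and Dexter use matrix Chernoff bounds~\cite{cs4ml}, or Dudley's inequality, Maurey's lemma and Talagrand's concentration theorem~\cite{unified}.

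The usual elementary substitute for matrix concentration is a Euclidean net on each subspace, as in~\cite{baraniuk}. That route keeps the count of linear pieces, adds a volume estimate, and needs an upper bound on the measurement operator to pass from the net to the sphere. By~\eqref{eq:monotone}, rounding has no such last step.

Coherences on the difference set itself appear in~\cite{unified}, where those of a larger set still enter through the covering numbers. They also appear in the work of DeLise and Dexter~\cite[Theorem~3.5]{delise}, whose statement is the closest to ours. Their bound has an additional term $k\log(1/\sqrt{\min_jp_j})$. This term is at least $\frac k2\log n$ and is unbounded for model-adapted probabilities, so their result does not imply that of~\cite{source}.

Several of our ingredients are old. Counting subspaces layer by layer, and deducing recovery from a lower bound alone, go back to~\cite{bora}; Lemma~\ref{lem:recovery} is the same triangle inequality argument as in~\cite{source}. Replacing a class of functions by finitely many pointwise minorants is the bracketing method of empirical process theory~\cite{vdvw}. Haviv and Regev~\cite{haviv} combine entrywise approximation with scalar Chernoff bounds to treat sparse vectors, and Livshyts~\cite{livshyts} uses random lattice rounding to bound smallest singular values. Counts of the cells met by a low-dimensional ball occur in quantization (see~\cite[Lemma~24]{saab}, credited there to G\"unt\"urk), and labelling cells by vertices is a standard device for hyperplane arrangements~\cite[Section~6.1]{matousek}. Our contribution is to show that one rounding toward zero, on a grid that does not depend on $\bs p$, proves the theorem with no loss.

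\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\bs e_j$ for the canonical basis vectors, and $S^+$ for the pseudo-inverse of $S$. A cone is a set closed under multiplication by positive scalars, and $\mathcal V-\mathcal V$ is the set of differences of two elements of $\mathcal V$. Logarithms are natural. We assume that $G$ is not identically zero.

\section{Main Result}

In the bound below, $\bs\eta$ is the noise, $\bs x^\perp$ is the mismatch between the signal and the model, and $\hat\varepsilon$ is the tolerance of the solver.

\begin{theorem}\label{thm:main}
Let $G$ be a $(k,d,n)$-generative network, let $\cT:=\range(G)-\range(G)$, and let $F\in\CC^{n\times n}$ be unitary. Let $\bs\alpha:=\bs\alpha(\mathcal C)$ for any cone $\mathcal C\supseteq\cT$, for instance $\Delta(\cT)$ or $\cT$. Form $S$, $D$ and $\tilde D$ from $p_j:=\alpha_j^2/\|\bs\alpha\|_2^2$, and put $A:=\frac1{\sqrt m}SDF$. If $\varepsilon\in(0,1)$ and
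\begin{equation}\label{eq:m}
m\ge 18\,\|\bs\alpha\|_2^2\left(4kd\log\frac{19n}{k}+\log\frac1\varepsilon\right),
\end{equation}
then Statement~\ref{st:recovery} is true with probability at least $1-\varepsilon$.

\begin{state}\label{st:recovery}
Let $\bs x_0\in\R^n$, $\bs\eta\in\CC^m$ and $\hat\varepsilon\ge0$ be arbitrary, and put $\bs b:=\frac1{\sqrt m}SF\bs x_0+\bs\eta$. Let $\bar{\bs x}$ be any point of $\range(G)$, such as the projection of $\bs x_0$, and put $\bs x^\perp:=\bs x_0-\bar{\bs x}$. Then every $\hat{\bs x}\in\range(G)$ with
$\|A\hat{\bs x}-\tilde D\bs b\|_2\le\inf_{\bs x\in\range(G)}\|A\bs x-\tilde D\bs b\|_2+\hat\varepsilon$
satisfies
\[
\|\hat{\bs x}-\bs x_0\|_2\le\|\bs x^\perp\|_2+\frac3{\sqrt m}\|SDF\bs x^\perp\|_2+3\|\tilde D\bs\eta\|_2+\frac32\hat\varepsilon .
\]
\end{state}
\end{theorem}

The choice $\mathcal C=\Delta(\cT)$ gives~\cite[Theorem~2.1]{source}, with the same constants in the error bound. The printed form of that theorem is false if taken literally in two places, and the next two remarks record how it must be read.

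\begin{remark}
The hypothesis in~\cite{source} is $m\ge C\|\bs\alpha\|_2^2(kd\log(n/k)+\log(2/\varepsilon))$. With $C=400$, it implies~\eqref{eq:m} whenever $n\ge2k$. It does so for all $n\ge k$ under the usual convention that $\log(n/k)$ stands for $\max\{1,\log(n/k)\}$. Such a convention is implicit in the count of pieces in~\cite{source}, and it cannot be dropped. If $n=k$ and $G$ and $F$ are the identity, then $\|\bs\alpha\|_2^2=n$, while seeing every coordinate takes about $n\log n$ draws.
\end{remark}

\begin{remark}\label{rmk:range}
In~\cite{source}, the projection and the minimum are printed over $\cT$, and $\hat{\bs x}$ is unconstrained. Section~\ref{sec:examples} gives a counterexample to that wording. The intended set is $\range(G)$ in all three places, as in the later formulations~\cite{denoising,infinite}. The argument in~\cite{source} tacitly assumes that $\hat{\bs x}$ differs from the projection of $\bs x_0$ by an element of $\cT$. Under that assumption, our proof also applies word for word to the printed version.
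\end{remark}

\begin{remark}
Theorem~\ref{thm:general} treats arbitrary sampling probabilities, and so covers the generalized theorem in the appendix of~\cite{source} as well.
\end{remark}

\section{Examples}\label{sec:examples}

We show that the freedom to take $\mathcal C=\cT$ can matter, and we justify Remark~\ref{rmk:range}. Nothing in this section is used in the proof. Throughout, $F=I$ and $\delta\in(0,1)$ is small.

\paragraph{Networks Whose Range Is a Union of Rays}
Let $\bs v_1,\dots,\bs v_M\in\R^n$ with $2M+1\le n$, and let $h_t(\bs z):=\sigma(z_1-tz_2)$. Then
\[
G(\bs z):=\sum_{i=1}^M\bigl(h_{2i-2}(\bs z)-2h_{2i-1}(\bs z)+h_{2i}(\bs z)\bigr)\bs v_i
\]
is a $(2,2,n)$-generative network. The coefficient of $\bs v_i$ equals $\sigma(|z_2|-|z_1-(2i-1)z_2|)$, and at most one coefficient is nonzero at a time. So $\range(G)$ is the union of the rays generated by the $\bs v_i$, and $\Delta(\cT)$ is the union of the spans of pairs of generators.

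\paragraph{The Cost of the Piecewise Linear Expansion}
Let $n\ge5$ and $\ell:=\lfloor(n-1)/4\rfloor$. Use the $2\ell$ generators $\bs e_1+i\bs e_2+\delta\bs e_{i+2}$ and $-\bs e_1-i\bs e_2$, for $i\in[\ell]$. Each $\bs e_{i+2}$ lies in $\Delta(\cT)$, so $\|\bs\alpha(\Delta(\cT))\|_2^2\ge\ell$.

On the other hand, each $\bs u\in\cT$ equals $s\bs v-t\bs v'$ for distinct generators $\bs v,\bs v'$ and some $s,t\ge0$. Restricted to the first two coordinates, $\bs v$ and $\bs v'$ are nonzero, independent of $\delta$, and not positive multiples of each other. Hence $\|\bs u\|_2\ge c(s+t)$, with $c>0$ depending only on $n$, whereas $|u_j|\le\delta(s+t)$ for $j\ge3$. For small $\delta$ this gives $\|\bs\alpha(\cT)\|_2^2\le3$. Condition~\eqref{eq:m} thus asks for order $\log n$ measurements with $\mathcal C=\cT$, and order $n\log n$ with $\mathcal C=\Delta(\cT)$.

\paragraph{Recovery Must Be over the Range}
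Let $n=7$, and use the generators $\bs e_1$, $\bs e_2$ and $\bs e_1-\bs e_2+\delta\bs e_3$. On $\Delta(\cT)$ we have $\alpha_1=\alpha_2=1$, $\alpha_3\le\delta$, and $\alpha_j=0$ for $j>3$. The required $m$ therefore stays bounded as $\delta\to0$, and the third row is missed with probability at least $1-m\delta^2$. In that event, $\bs x_0:=\bs e_1-\bs e_2\in\cT$ and $\hat{\bs x}:=\bs x_0+\delta\bs e_3\in\range(G)\subseteq\cT$ have the same noiseless measurements. If $\bs x^\perp$ were defined by projecting onto $\cT$, the error bound would give $\delta\le\frac32\hat\varepsilon$ for every $\hat\varepsilon>0$.

\section{Conclusion}

The recovery theorem for model-adapted sampling follows from a count of integer cubes and a scalar lower tail bound. Because rounding toward zero preserves coherence bounds, the piecewise linear expansion is not needed. The argument does not give the upper half of the restricted isometry property, which~\cite{source} obtains along the way but which plays no part in the theorem. It also does not address the question, raised there, of whether the overall dependence $k^2d^2$ for well-behaved networks can be lowered to $kd$.

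\appendix
\renewcommand\thesection{A\arabic{section}}

\section{Additional Notation}

A \emph{cell} of $\R^N$ is a cube $\bs a+[0,1)^N$ with $\bs a\in\mathbb Z^N$. The cells partition $\R^N$. We identify $\CC^n$ with $\R^{2n}$ through real and imaginary parts, and all subspaces and dimensions are real.

\section{Generalized Main Result}

The sampling probabilities enter the proof through a single inequality, which we now take as the hypothesis.

\begin{theorem}[Generalized Main Result]\label{thm:general}
Let $G$, $\cT$ and $F$ be as in Theorem~\ref{thm:main}, and form $S$, $D$, $\tilde D$ and $A$ from an arbitrary probability vector $\bs p$. Suppose that $\mu>0$ satisfies
\begin{equation}\label{eq:mu}
|(F\bs u)_j|^2\le\mu^2p_j\|\bs u\|_2^2\qquad\text{for all }\bs u\in\cT,\ j\in[n].
\end{equation}
If $\varepsilon\in(0,1)$ and $m\ge18\mu^2\bigl(4kd\log(19n/k)+\log(1/\varepsilon)\bigr)$, then Statement~\ref{st:recovery} is true with probability at least $1-\varepsilon$.
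\end{theorem}

For $p_j=\alpha_j^2/\|\bs\alpha\|_2^2$, condition~\eqref{eq:mu} holds with $\mu=\|\bs\alpha\|_2$, which gives Theorem~\ref{thm:main}. For any positive $\bs p$, it holds with the parameter $\mu=\max_j\alpha_j/\sqrt{p_j}$ of~\cite{source}.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

The three lemmas below are proved in Section~\ref{sec:lemmas}. The first reduces the theorem to a lower bound.

\begin{lemma}[A Lower Bound Yields Recovery]\label{lem:recovery}
If $\|A\bs u\|_2\ge\frac23\|\bs u\|_2$ for all $\bs u\in\cT$, then Statement~\ref{st:recovery} is true.
\end{lemma}

Put $R:=10\sqrt{2n}$ and $\mathcal Y:=\{\bs y\in F\cT:\|\bs y\|_2=R\}$. Since $\cT$ is a cone and $F$ is unitary, it suffices to show that, with probability at least $1-\varepsilon$, every $\bs y\in\mathcal Y$ satisfies
\begin{equation}\label{eq:goal}
\frac1{\sqrt m}\|SD\bs y\|_2\ge\frac23R .
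\end{equation}
We do this one cell at a time.

\begin{lemma}[Lower Bound on One Cell]\label{lem:cell}
Fix a cell $Q$ that meets $\mathcal Y$. With probability at least $1-\exp(-m/(18\mu^2))$, inequality~\eqref{eq:goal} holds for all $\bs y\in Q$.
\end{lemma}

It remains to count the cells that meet $\mathcal Y$.

\begin{lemma}[Cells Met by a Subspace]\label{lem:count}
Let $1\le r\le N$ be integers, and let $V\subseteq\R^N$ be a subspace of dimension at most $r$. The ball $\{\bs y\in V:\|\bs y\|_2\le10\sqrt N\}$ meets at most $(19N/r)^{2r}$ cells.
\end{lemma}

Run two copies of $G$ side by side. The set $F\cT$ is the range of $(\bs z,\bs z')\mapsto F(G(\bs z)-G(\bs z'))$. This map on $\R^{2k}$ alternates $d$ real-linear maps with $d-1$ applications of $\sigma$, and its widths $2k_1,\dots,2k_d$ lie between $2k$ and $2n$. At each of these widths, the bound of Lemma~\ref{lem:count} with $r=2k$ is at most
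\[
K:=(19n/k)^{4k}.
\]

Let $V$ be a subspace of dimension at most $2k$ in a hidden layer. On the cell $\bs a+[0,1)^N$, the map $\sigma$ agrees with the linear projection that keeps the coordinates with $a_j\ge0$. Every point of $V$ has a positive multiple in the ball of Lemma~\ref{lem:count}, and $\sigma$ commutes with positive scaling. So $\sigma(V)$ is covered by at most $K$ linear images of $V$.

By induction over the layers, $F\cT$ is covered by at most $K^{d-1}$ subspaces of $\R^{2n}$ of dimension at most $2k$. Applying Lemma~\ref{lem:count} to each of them shows that $\mathcal Y$ meets at most $K^d$ cells. By Lemma~\ref{lem:cell} and a union bound, \eqref{eq:goal} fails somewhere on $\mathcal Y$ with probability at most
\[
K^d\exp\left(-\frac m{18\mu^2}\right)=\exp\left(4kd\log\frac{19n}k-\frac m{18\mu^2}\right)\le\varepsilon .
\]
This proves Theorem~\ref{thm:general}.\qed

\section{Proof of the Lemmas}\label{sec:lemmas}

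\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
The matrix $S^+S$ is the projection onto the sampled coordinates, so it commutes with $D$. Thus $\tilde DS=SS^+SD=SD$, and $\tilde D\bs b=A\bs x_0+\tilde D\bs\eta$. As $\hat{\bs x}-\bar{\bs x}\in\cT$,
\begin{align*}
\tfrac23\|\hat{\bs x}-\bar{\bs x}\|_2
&\le\|A\hat{\bs x}-\tilde D\bs b\|_2+\|A\bar{\bs x}-\tilde D\bs b\|_2\\
&\le2\|A\bar{\bs x}-\tilde D\bs b\|_2+\hat\varepsilon
\le2\|A\bs x^\perp\|_2+2\|\tilde D\bs\eta\|_2+\hat\varepsilon .
\end{align*}
Multiply by $\frac32$ and use $\|\hat{\bs x}-\bs x_0\|_2\le\|\bs x^\perp\|_2+\|\hat{\bs x}-\bar{\bs x}\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Let $\bs q$ be the corner of the closure of $Q$ nearest the origin. Then $|q_j|\le|y_j|$ for all $\bs y\in Q$ and $j\in[n]$. By~\eqref{eq:monotone}, it is enough to prove~\eqref{eq:goal} for the single vector $\bs q$.

Compare $\bs q$ with a point of $Q\cap\mathcal Y$. Condition~\eqref{eq:mu} gives $|q_j|^2\le\mu^2R^2p_j$; in particular $q_j=0$ if $p_j=0$. Since $Q$ has diameter $\sqrt{2n}=R/10$, we also have $\|\bs q\|_2\ge0.9R$. Hence the independent variables
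\[
X_i:=\frac{|q_{j_i}|^2}{\mu^2R^2p_{j_i}}
\quad\text{satisfy}\quad 0\le X_i\le1,\qquad
\mathbb E X_i=\frac{\|\bs q\|_2^2}{\mu^2R^2}\ge\frac{0.81}{\mu^2}.
\]
By convexity, $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$. As $0.81(1-e^{-1})>\frac12$, it follows that $\mathbb Ee^{-X_i}\le1-\frac1{2\mu^2}\le e^{-1/(2\mu^2)}$. Inequality~\eqref{eq:goal} fails for $\bs q$ exactly when $\sum_iX_i<4m/(9\mu^2)$. By Markov's inequality applied to $\exp(-\sum_iX_i)$, this has probability at most
\[
\exp\left(\frac{4m}{9\mu^2}-\frac m{2\mu^2}\right)=\exp\left(-\frac m{18\mu^2}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Enlarge $V$ so that $\dim V=r$. The ball meets finitely many cells $\bs a+[0,1)^N$. So there is one $\theta\in(0,1)$ such that, for each of them, the polytope $V\cap(\bs a+[0,\theta]^N)$ is nonempty. Choose a vertex $\bs v$ of this polytope. It lies in the cell, and therefore determines the cell.

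A vertex of a polytope in an $r$-dimensional space is the unique solution of $r$ of its tight constraints. Thus $\bs v$ is the only point of $V$ that solves a system
\[
v_j=a_j+\theta\xi_j\quad(j\in J),\qquad\text{where } J\subseteq[N],\ |J|=r,\ \xi_j\in\{0,1\}.
\]
Distinct cells therefore give distinct systems, and we count the systems. The cell contains a point $\bs y$ of the ball, so $\|\bs a\|_1\le\|\bs y\|_1+N\le\sqrt N\|\bs y\|_2+N\le11N$. There are $\binom Nr$ choices of $J$, and at most $4^r$ choices of the $\xi_j$ and the signs of the $a_j$ for $j\in J$. The $r$ nonnegative integers $|a_j|$ sum to at most $11N$, which leaves at most $\binom{11N+r}{r}$ choices for them. Using $\binom Mr\le(eM/r)^r$ and $48e^2<19^2$, the total is at most
\[
\left(\frac{eN}r\right)^r4^r\left(\frac{12eN}r\right)^r\le\left(\frac{19N}r\right)^{2r}.\qedhere
\]
\end{proof}

\end{document}
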